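# Revealing Many Inferences While Protecting One: No Algorithm Can Tell an Ideal Tradeoff from a Trivial One

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider messages, computed from a block of i.i.d. records, that should reveal a list of whitelisted inferences and hide one blacklisted inference. In terms of the normalized utility and privacy penalties, the best conceivable outcome is $\delta_U=\delta_P=0$. At the other extreme, every source attains the line $\delta_U+\delta_P=1$ by tossing a coin to publish everything or nothing. We prove that no algorithm can tell these two extremes apart. For every rational $0<\varepsilon<1/2$, it is undecidable whether some perfectly private message reveals all but an $\varepsilon$ fraction of every whitelisted inference, or every message has $\delta_U+\delta_P\ge1-\varepsilon$, given that one of the two holds. Each whitelisted inference has only $\lceil 8/\varepsilon\rceil$ bits. The length of the whitelist, the other alphabets and the block length are unbounded.**

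**In this setting, neither the perfect-privacy utility nor any positively weighted sum of the two penalties can be optimized to within a constant factor, whatever the running time. The same holds for the common-message capacity of deterministic broadcast channels with arbitrarily many receivers and an i.i.d. state known to the sender.**

## I. Introduction

A data provider often wants a recipient to draw some inferences from its data but not others. Chakraborty et al. [2] model this by a whitelisted function $X$ and a blacklisted function $Y$ of the data $D$, and ask for a message $M$ with $I(M;X)$ large and $I(M;Y)$ small. Johnson, Zhao and Chakraborty [1] give an exponential-time algorithm for the resulting Pareto frontier, and ask how hard such problems really are.

Their model treats one record at a time and merges the whitelist into one variable. If only the first restriction is lifted, the problem becomes easy. On long blocks, the best utility rate at leakage rate $R$ is $\min\{H(X),H(X|Y)+R\}$, by the strong functional representation lemma [3] and time sharing. But a message usually serves several applications, and each cares about its own inference. We therefore lift both restrictions, and ask whether any formula or algorithm gives the frontier, at least roughly.

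**Contributions.** We show that none does, with the largest possible gap. For whitelists of unbounded length, no algorithm distinguishes a frontier within $\varepsilon$ of the ideal point from a frontier within $\varepsilon$ of the coin-tossing line (Theorem 3). Consequently, the block length at which a message first does noticeably better than coin tossing has no computable bound. We also obtain a finite memoryless channel model whose capacity cannot be approximated within any constant factor.

The undecidability comes from the theorem of Bowen, Chapman, Lubotzky and Vidick on finite actions of free groups [4], [5]. Our main work is an inverse theorem for entropy that connects the two problems. Roughly, a message that is useful for many hashed views of the records, and does not pay for this in leakage, must match the records by permutations. Even a small matched fraction then yields a finite action.

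**Related work.** Bounds for one useful variable are given in [6]. Liu and Wang [7] treat several tasks for data with independent components. Bruno and Vaccaro [8] prove that the single-letter information bottleneck and privacy funnel are NP-hard. The block problem is a case of the entropy characterization problem of Csiszár and Körner [9].

Exact questions about entropy are known to be undecidable [10], [11], [12], and constrained entropy optima can be noncomputable [13]. Capacity is uncomputable for channels with memory [14], quantum channels [15] and Gaussian networks [16]. Our result concerns finite classical memoryless sources, and its gap spans the whole range of the objective.

Several of our tools are borrowed. Random-walk neighborhoods followed by all Boolean functions imitate Dinur's powering step [17] and the long code [18]. Lemma 4 adapts block-source extraction by hashing [19], [20]. Lemma 3 contains a level-one inequality in the spirit of [21], and Lemma 2 ends with a version of Namioka's rounding [22]. We prove the forms that we need.

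**Organization.** Sect. II gives the model and the hard instances. Sect. III proves the converse bound for these instances. Sect. IV constructs the good messages and proves undecidability. Sect. V discusses the limits of the result.

## II. Preliminaries

An *instance* consists of a rational distribution $p(D)$ on a finite alphabet, a blacklisted inference $Y$, and a nonempty whitelist $X_1,\dots,X_L$, with repeats allowed. The inferences are functions of $D$ with positive entropy, given by tables. A *message* of block length $n$ is a finite-valued random variable $M$ jointly distributed with $n$ i.i.d. records $D^n=(D_1,\dots,D_n)$.

**Notation.** Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $Y_{<v}=(Y_1,\dots,Y_{v-1})$. Distances between distributions are in total variation. A set is *$\rho$-random* if it contains each element independently with probability $\rho$. The restriction of an array $A$ to a set $S$ of positions is $A_S$.

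Extending the penalties of [1], [2], we put

$$\delta_P=\frac{I(Y^n;M)}{H(Y^n)},\qquad \delta_{U,i}=\frac{H(X_i^n|M)}{H(X_i^n)},\qquad \delta_U=\frac1L\sum_{i}\delta_{U,i}.$$

**Tradeoff between objectives.** Publishing $D^n$ with probability $s$, and nothing otherwise, gives $(\delta_P,\delta_U)=(s,1-s)$. So every frontier lies between this line and the origin.

**Definition 1.** *An instance is* $\varepsilon$-ideal *if some message has $\delta_P=0$ and $\delta_{U,i}\le\varepsilon$ for all $i$. It is* $\varepsilon$-trivial *if every message, of every block length, has $\delta_U+\delta_P\ge1-\varepsilon$.*

**Tests.** Let $F$ be a finitely generated free group and $F_j$ its set of reduced words of length at most $j$. A *test* consists of $F$, a ball $K=F_r$ with $r\ge1$, and a family $\mathcal A$ of subsets of $K$. In a right action of $F$ on a finite set, a point $x$ is *accepted* if $\{h\in K:xh=x\}\in\mathcal A$. The *value* of the test is the supremum, over all finite actions, of the fraction of accepted points.

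**Theorem 1** ([4, Sect. 7], [5]). *There is an algorithm that maps each Turing machine to a test whose value is $1$ if the machine halts, and less than $1$ otherwise.*

In [4] a test draws one of finitely many challenges at random and applies it to the stabilizer of $x$. To get the form above, accept $x$ when it passes every challenge of positive probability. This does not affect whether the value is 1.

**The instances.** Fix a test and integers $k\ge2$, $t\ge1$ and $\ell$. Put $\Gamma=F_{rt}$ and $\Gamma^2=F_{2rt}$, and assume $\ell\ge|\Gamma^2|$. A *record* is a labeling $d:\Gamma^2\to[\ell]$. Its *window* at $g\in\Gamma$ is

$$d[g]=(d(gh))_{h\in\Gamma}\in[\ell]^\Gamma .$$

A record is *admissible* if it satisfies two conditions.

**Condition 1.** *For $g,g'\in\Gamma$, if $d(g)=d(g')$ then $d[g]=d[g']$.*

**Condition 2.** *For $g\in\Gamma$, the set $\{h\in K:d(gh)=d(g)\}$ belongs to $\mathcal A$.*

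Both conditions depend only on the *shape* of $d$, which is the partition of $\Gamma^2$ into its level sets. A distribution $q$ on admissible shapes defines a source $p_q$: draw a shape from $q$, and give its blocks distinct uniformly random labels.

The blacklisted inference is $Y=D(1)$, which is uniform on $[\ell]$ under $p_q$. Every window $D[g]$ contains $Y$, at position $g^{-1}$.

An *index* $\omega$ consists of a function $\phi:[\ell]^\Gamma\to\{0,1\}$ and $k$ sequences in $K^t$. If $g_1,\dots,g_k\in\Gamma$ are the products of these sequences, put

$$X_\omega=\big(\phi(D[g_1]),\dots,\phi(D[g_k])\big).$$

The whitelist will consist of those $X_\omega$ that have nearly $k$ bits of entropy. Write $\mu_i$ for the law of a product of $i$ independent uniform elements of $K$. For a uniform index, $g_1,\dots,g_k$ are i.i.d. with law $\mu_t$.

## III. Characterizing Useful Messages

In this section $(M,D^n)$ has an arbitrary joint law in which all records are admissible. The records need not be independent. Put

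$$h^*=\frac{H(Y^n|M)}{n\log\ell}.$$

All estimates are uniform in $n$ and in this law.

**Hidden records.** Fix $\zeta>0$, and define the random set of *hidden* coordinates

$$J=\{v\in[n]:\ p(Y_v\,|\,M,Y_{<v})\le\ell^{-\zeta}\}.$$

These coordinates stay unpredictable after a bounded number of further bits per record is disclosed.

**Lemma 1.**

*a) $\mathbb E|J|\ge(h^*-\zeta-1/\log\ell)\,n$.*

*b) Let $H(W|M)\le\kappa n$. Let $\mathcal L_v\subseteq[\ell]$ be determined by $(M,W,Y_{<v})$ and have size at most $\ell^{\zeta/2}$. Then*

$$\mathbb E\,\big|\{v\in J:Y_v\in\mathcal L_v\}\big|\le\frac{2(\kappa+1)}{\zeta\log\ell}\,n .$$

*Proof:* a) Condition on $(M,Y_{<v})$. Labels of probability above $\ell^{-\zeta}$ contribute at most $\zeta\log\ell$ to the entropy of $Y_v$. If the other labels have total mass $s$, they contribute at most $s\log(\ell/s)\le s\log\ell+1$. Take expectations and sum over $v$.

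b) Let $P_v$ and $Q_v$ be the laws of $Y_v$ given $(M,W,Y_{<v})$ and given $(M,Y_{<v})$. Let $E_v=\{y\in\mathcal L_v:Q_v(y)\le\ell^{-\zeta}\}$. Then $Q_v(E_v)\le\ell^{-\zeta/2}$, and data processing gives

$$D_{KL}(P_v\|Q_v)\ge P_v(E_v)\,\tfrac{\zeta}{2}\log\ell-1 .$$

The expectations of the left sides sum to $I(Y^n;W|M)\le\kappa n$. □

**From matched records to finite actions.** Fix also a budget $\kappa>0$.

**Definition 2.** *A* link *is a random permutation $\pi$ of $[n]$, jointly distributed with $(M,D^n)$, such that $H(\pi|M)\le\kappa n$. Given $g,g'\in\Gamma$, a coordinate $v$ is a* match *if $v,\pi(v)\in J$ and $D_v[g]=D_{\pi(v)}[g']$. We write $\mathrm{agr}(g,g')$ for the supremum, over links, of the expected fraction of matches.*

**Lemma 2.** *Suppose the test has value less than $1$, and let $\delta>0$. There is a $t$ such that, for all $\kappa,\zeta$ and all sufficiently large $\ell$,*

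$$\mathbb E_{g,g'\sim\mu_t}\,\mathrm{agr}(g,g')\le\delta .$$

*Proof:* Suppose the average exceeds $\delta$. We construct a finite action in which a fraction $1-o(1)$ of the points is accepted. In this proof $o(1)$ tends to zero as $t\to\infty$, at a rate depending only on $K$ and $\delta$. For large $t$ this is a contradiction.

*Step 1: Gluing the records.* Choose links $\pi_{g,g'}$ whose expected match fractions average more than $\delta$. Take them conditionally independent given $(M,D^n)$. Let $F$ act on $[n]\times F$ by $(v,g)h=(v,gh)$. Let $\mathcal E$ consist of the following pairs, for $g,g'\in\Gamma$:

- the *external* pair $((v,g),(\pi_{g,g'}(v),g'))$, for each match $v$;
- the *internal* pair $((v,g),(v,g'))$, whenever $D_v(g)=D_v(g')$.

The two members of each pair have equal windows, by Condition 1 in the internal case.

For $0\le j\le rt$, let $\approx_j$ be the equivalence relation generated by the pairs $(xh,yh)$ with $(x,y)\in\mathcal E$ and $h\in F_j$. These relations become coarser as $j$ grows. Distinct related elements lie in $[n]\times\Gamma^2$ and carry equal labels. Also,

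$$x\approx_j y\ \Longrightarrow\ xh\approx_{j+|h|}yh\qquad\text{if } j+|h|\le rt.\tag{1}$$

Call $v$ *bad* if $(v,1)\approx_{rt}(v',1)$ for some $v'\ne v$. A bad coordinate occurs in an external pair, so it lies in $J$. At least half of the bad coordinates have such a partner $v'<v$, and then $Y_v=Y_{v'}$.

We have $H(\mathcal E|M)\le|\Gamma|^2(\kappa+2)n$. Lemma 1b, with $W=\mathcal E$ and lists of size at most one, shows that the expected number of bad coordinates is at most $\delta n/4$ when $\ell$ is large.

Delete every external pair that involves a bad coordinate, and redefine the relations $\approx_j$. Each link loses at most two matches per bad coordinate. We can therefore fix an outcome in which the surviving matches, averaged over $g,g'\sim\mu_t$, number at least $\delta n/2$. No two of the elements $(v,1)$ are now related.

*Step 2: A nearly invariant distribution.* Define measures on $[n]\times F$ by $\lambda_i(v,g)=\mu_i(g)$. For a measure $\lambda$, let $\lambda h$ be its image under $x\mapsto xh$, and put

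$$\mathrm{col}_j(\lambda)=\sum_{x\approx_jy}\lambda(x)\lambda(y).$$

This is the sum of the squared masses of the classes, so it is convex in $\lambda$. By (1), $\mathrm{col}_j(\lambda h)\le\mathrm{col}_{j+r}(\lambda)$ for $h\in K$. Since $\lambda_{i+1}$ is the average of the measures $\lambda_ih$, the numbers $z_i=\mathrm{col}_{r(t-i)}(\lambda_i)$ satisfy

$$n=z_0\ge z_1\ge\dots\ge z_t\ge\delta n/2 .$$

Choose $i<t$ with $z_{i+1}/z_i\ge1-2/(\delta t)$, and put $j=r(t-i-1)$.

For $h\in K$ and each class $c$ of $\approx_j$, let $m_h(c)=(\lambda_ih)(c)/\sqrt{z_i}$. Each vector $m_h$ has Euclidean norm at most 1, while their average has squared norm $z_{i+1}/z_i$. Hence $\|m_h-m_1\|=o(1)$ and $\|m_h\|=1-o(1)$ for all $h\in K$. Let $P(c)=m_1(c)^2/\|m_1\|^2$.

Draw a pair $x\approx_{j+r}y$ with probability $\lambda_i(x)\lambda_i(y)/z_i$, and write $[xh]$ for the $\approx_j$-class of $xh$. By (1),

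$$\Pr([xh]=c)\ge\Pr([xh]=[yh]=c)=m_h(c)^2 .$$

So the law of $[xh]$ is within $o(1)$ of $P$, for every $h\in K$.

Inside each class of $\approx_{j+1}$, choose one $\approx_j$-class with the largest value of $m_1$, and call it *leading*. Expanding squares gives

$$\sum_{c\text{ not leading}}m_1(c)^2\le\frac{\mathrm{col}_{j+1}(\lambda_i)-\mathrm{col}_j(\lambda_i)}{z_i}\le1-\|m_1\|^2=o(1).$$

Let $a$ be a generator or the inverse of one. By (1), the set $ca$ lies in one class of $\approx_{j+1}$. Let $f_a(c)$ be the leading class inside it. With probability $1-o(1)$ all the classes $[xh]$, $h\in K$, are leading, and then

$$f_a([xh])=[xha]\qquad\text{whenever }h,ha\in K.\tag{2}$$

Write $x=(v,g)$. Both $g$ and $gh$ lie in $\Gamma$, so $[xh]=[x]$ if and only if $D_v(gh)=D_v(g)$. By Condition 2, the set of such $h\in K$ is in $\mathcal A$.

Let $f_h$ be the composition of the maps $f_a$ along the reduced word $h$. From (2) we conclude:

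- the image of $P$ under each $f_a$ is within $o(1)$ of $P$;
- with $P$-probability $1-o(1)$, $f_{a^{-1}}(f_a(c))=c$ for all $a$, and $\{h\in K:f_h(c)=c\}\in\mathcal A$.

*Step 3: Rounding.* The distribution $P$ is rational and finitely supported. Let $N$ be a common denominator, and let

$$V=\{(c,s):s\in\mathbb Z,\ 1\le s\le NP(c)\}.$$

For a generator $a$, send $(c,s)$ to $(f_a(c),s)$ whenever $f_{a^{-1}}(f_a(c))=c$ and the image lies in $V$. This partial map is injective. The first requirement fails on a fraction $o(1)$ of $V$. Among the classes that meet it, the second fails on a fraction

$$\sum_c\big(P(c)-P(f_a(c))\big)^+ ,$$

which is at most the distance between $P$ and its image under $f_a$.

Extend each partial map to a permutation of $V$. This defines an action of $F$. On the range of the partial map, $a^{-1}$ acts through $f_{a^{-1}}$. By a union bound along the words of $K$, all but a fraction $o(1)$ of the points satisfy $(c,s)h=(f_h(c),s)$ for every $h\in K$. Hence all but a fraction $o(1)$ are accepted. □

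**From entropy loss to permutations.** The next lemma is the core of the inverse theorem. It says that sparse random samples of two nearly uniform arrays are nearly independent, unless a permutation aligns the sampled positions.

**Lemma 3.** *For every $k\ge2$ and $\eta>0$ there are an integer $b\ge2$ and a constant $c_0$ with the following property. Put $\rho=1/b$. Let $2\le j\le k$, let $n,w\ge1$, and put $Q=[n]\times[j-1]$. Let $N,A,B$ be functions of a random variable $C$, where $A$ and $B$ are arrays of $w$-bit strings indexed by $[n]$ and by $Q$. Let $S,T_1,\dots,T_{j-1}$ be random subsets of $[n]$, and put $T=\bigcup_i T_i\times\{i\}$. Suppose that:*

1. *$A$ is uniform and independent of $N$, and $H(B|N)\ge w|Q|-\Delta$;*
2. *each of $S,T_1,\dots,T_{j-1}$, taken alone, is $\rho$-random and independent of $C$;*
3. *$\mathbb E|\pi(S)\cap T_i|\le2\rho^2n$ for every $i$ and every permutation $\pi$ determined by $C$.*

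*Then $H(A_S,B_T\,|\,N,S,T)\ge(j-\eta)\rho nw-2\Delta-c_0n$.*

*Proof:* Choose an integer $u\ge(k+1)/\eta$. Then choose $b$ so large that

$$u^2\rho\le1\quad\text{and}\quad\rho+2u^{-2}(6\rho)^{1/4}\le u^{-4}.\tag{3}$$

*Step 1: Small first-order correlations.* Condition on $C$. For $x\in Q$ and $v\in[n]$ put

$$P_{xv}=\Pr(x\in T\,|\,v\in S),\qquad\theta_{xv}=P_{xv}-\rho,\qquad e_x=\sum_v\theta_{xv}^2 .$$

The covariance of $1_{x\in T}$ and $1_{v\in S}$ is $\rho\theta_{xv}$. Bessel's inequality, applied once to $S$ and once to $T_i$, shows that the square matrix $(\theta_{xv}^2)$ with $x\in[n]\times\{i\}$ has all row and column sums at most 1. In particular $e_x\le1$.

Let $R=\sum_v\theta_{xv}(1_{v\in S}-\rho)$. Then

$$\mathbb E[1_{x\in T}R]=\rho e_x,\qquad \mathbb E R^4\le\rho\sum_v\theta_{xv}^4+3\rho^2 .$$

Hölder's inequality gives $(\rho e_x)^4\le\rho^3\,\mathbb ER^4$. Since $\theta_{xv}^2\le P_{xv}+\rho$,

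$$e_x^4\le\sum_v\theta_{xv}^2P_{xv}+4\rho .$$

A doubly substochastic matrix is dominated entrywise by an average of permutation matrices. So the sum of $\theta_{xv}^2P_{xv}$ over $x\in[n]\times\{i\}$ and $v\in[n]$ is at most

$$\rho^{-1}\max_\pi\mathbb E\big[\,|\pi(S)\cap T_i|\ \big|\ C\big].$$

Now average over $C$ and $x$. By assumption 3, the mean of $e_x^4$ is at most $6\rho$. Hence the mean of $e_x$ is at most $(6\rho)^{1/4}$.

*Step 2: Many samples from one small set.* Independently of $C$, draw a $u^2\rho$-random set $\bar S\subseteq[n]$. Let $S^1,\dots,S^{u^3}$ be independent $u^{-2}$-random subsets of $\bar S$. Draw each $T^m$, conditionally independently, from the law of $T$ given $C$ and $S=S^m$. Every triple $(C,S^m,T^m)$ has the law of $(C,S,T)$.

The indicators of $v\in S^1$ and $v\in S^2$ have correlation

$$\gamma=\frac{u^{-2}-\rho}{1-\rho}\in[0,u^{-2}].$$

Given $C$, expand $f(S)=\Pr(x\in T\,|\,C,S)$ in the $\rho$-biased Fourier basis [23]. Its weight at level zero is $\rho^2$. Its weight at level one is $\rho e_x/(1-\rho)$, and its total weight is at most $\rho$. Therefore

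$$\Pr(x\in T^1\cap T^2\,|\,C)=\sum_{Z\subseteq[n]}\gamma^{|Z|}\hat f(Z)^2\le\rho^2+\frac{2\rho e_x}{u^2}+\frac{\rho}{u^4}.$$

By Step 1 and (3),

$$\mathbb E|T^1\cap T^2|\le2k\rho n/u^4.\tag{4}$$

*Step 3: Counting information.* Let $\Theta$ list all the sets of Step 2, so that $H(\Theta)\le(u^3k+1)n$. Put $\mathcal I=I(A_S;B_T|N,S,T)$. Further conditioning on $\Theta$ lowers a mutual information by at most $H(\Theta)$. So for every $m$,

$$I(A_{\bar S};B_{T^m}|N,\Theta)\ge\mathcal I-H(\Theta).$$

For $T^\cup=\bigcup_mT^m$, assumption 1 gives

$$H(B_{T^\cup}|A_{\bar S},N,\Theta)\ge w\,\mathbb E|T^\cup|-\Delta-H(\Theta)-w\,\mathbb E|\bar S| .$$

Using subadditivity and then (4), we obtain

$$\begin{aligned}\sum_mI(A_{\bar S};B_{T^m}|N,\Theta)&\le w\sum_m\mathbb E|T^m|-H(B_{T^\cup}|A_{\bar S},N,\Theta)\\&\le w\binom{u^3}{2}\mathbb E|T^1\cap T^2|+w\,\mathbb E|\bar S|+\Delta+H(\Theta)\\&\le(k+1)u^2\rho nw+\Delta+H(\Theta).\end{aligned}$$

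Dividing by $u^3$ yields $\mathcal I\le\eta\rho nw+\Delta+2H(\Theta)$. Finally, $H(S,T)\le kn$, so

$$H(A_S|N,S,T)+H(B_T|N,S,T)\ge j\rho nw-\Delta-2kn .$$

Subtract $\mathcal I$. □

**Hashed windows.** Lemma 3 needs exactly uniform inputs. We obtain them by slightly modifying the values of random hash functions on the hidden records. For the rest of this section, $o(1)$ refers to $\ell\to\infty$ with the other parameters fixed.

**Lemma 4.** *Fix $g_1,\dots,g_k\in\Gamma$ and finite abelian groups $\Lambda_1,\dots,\Lambda_m$. Take $\kappa=1+k\sum_a\log|\Lambda_a|$ in Definition 2. Let $\psi_a:[\ell]^\Gamma\to\Lambda_a$ be independent uniformly random functions, independent of $(M,D^n)$. There are random arrays $\tilde\psi_a\in\Lambda_a^{[n]\times[k]}$ with the following properties, where $C_a=(M,J,\tilde\psi_1,\dots,\tilde\psi_{a-1})$:*

*a) each column of $\tilde\psi_a$, taken alone, is uniform and independent of $C_a$;*

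*b) the expected number of $(v,i)\in J\times[k]$ with $\tilde\psi_a(v,i)\ne\psi_a(D_v[g_i])$ is $o(1)\,n$;*

*c) for $i\ne j$, $c\in\Lambda_a$, $\rho=1/|\Lambda_a|$, and every permutation $\pi$ determined by $C_a$,*

$$\mathbb E\big|\{v:\tilde\psi_a(v,j)=\tilde\psi_a(\pi(v),i)=c\}\big|\le\big(\rho^2+\rho\,\mathrm{agr}(g_j,g_i)+o(1)\big)n .$$

*Proof:* We build the arrays in order. The array $\tilde\psi_a$ uses only $(M,D^n)$, the earlier arrays, $\psi_a$ and fresh randomness. Its entries in rows outside $J$ are fresh independent uniform values. The other entries are built separately for each column $i$.

Draw a fresh uniformly random function $\chi:[\ell]\to\Lambda_a$, and define

$$\psi'(U)=\psi_a(U)-\chi(U_{g_i^{-1}}).$$

The functions $\psi'$ and $\chi$ are independent, and

$$\psi_a(D_v[g_i])=\psi'(D_v[g_i])+\chi(Y_v).$$

Let $W$ consist of $J$, the earlier arrays and the sequence $(\psi'(D_v[g_i]))_v$. Then $H(W)\le\kappa n$, and $\chi$ is independent of $(M,W,Y^n)$.

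Let $P_v$ be the law of $Y_v$ given $(M,W,Y_{<v})$. Apply Lemma 1b to the lists $\{y:P_v(y)>\ell^{-\zeta/2}\}$. This gives

$$\mathbb E\sum_{v\in J}\sum_yP_v(y)^2=o(1)\,n .$$

For a fixed $P_v$, the variance of $P_v(\chi^{-1}(c))$ over $\chi$ is at most $|\Lambda_a|^{-1}\sum_yP_v(y)^2$. So the image of $P_v$ under $\chi$ has expected distance at most $(|\Lambda_a|\sum_yP_v(y)^2)^{1/2}$ from uniform. By Cauchy–Schwarz, these distances have expected sum $o(1)\,n$ over $v\in J$.

For each $v\in J$ in increasing order, condition on $(M,W,Y_{<v},\chi)$ and maximally couple $\chi(Y_v)$ with a uniform variable $\xi_v$, using fresh randomness. The earlier variables $\xi_{v'}$ depend only on the conditioning variables and on their own fresh randomness. Hence the $\xi_v$ are independent and uniform given $(M,W)$. Set $\tilde\psi_a(v,i)=\psi'(D_v[g_i])+\xi_v$. This proves a) and b).

For c), condition on $C_a$. If $v$ or $\pi(v)$ is outside $J$, the event has probability $\rho^2$. For the remaining $v$, replace the two entries by the true hash values. Since $\pi$ is a permutation, b) bounds the total expected error by $o(1)\,n$.

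The function $\psi_a$ is independent of $(C_a,D^n)$. So the true values both equal $c$ with probability $\rho^2$ if the two windows differ, and with probability $\rho$ if they agree. Finally $H(\pi|M)\le\kappa n$, so $\pi$ is a link. □

We can now prove the converse bound.

**Theorem 2.** *Suppose the test has value less than $1$. For every $k\ge2$ and $\eta>0$ there is a $t$ such that the following holds for all sufficiently large $\ell$. For every $n$ and every law of $(M,D^n)$ with admissible records,*

$$\mathbb E_\omega\,\frac{H(X_\omega^n|M)}{nk}\ \ge\ \frac{H(Y^n|M)}{n\log\ell}-\eta,\tag{5}$$

*where $\omega$ is a uniform index.*

*Proof:* *Step 1: Parameters.* Put $\zeta=\eta_k=\eta/8$. For $j=k,\dots,2$, let $b_j$ be given by Lemma 3 with tolerance $\eta_j/3$, and put $\eta_{j-1}=\eta_j/(6b_j)$. Below, the constants in $O(n)$ depend only on these choices. Fix an integer $w\ge16/\eta$ that is large compared with those constants.

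We use the following independent uniformly random functions of a window:

- a function $\alpha_\sigma$ into $\mathbb Z_2^w$ for each $\sigma\in\mathbb Z_{b_2}\times\dots\times\mathbb Z_{b_k}$;
- a *selector* $s_j$ into $\mathbb Z_{b_j}$ for each $j=2,\dots,k$.

List the $\alpha_\sigma$ lexicographically, with the last coordinate most significant, followed by $s_2,\dots,s_k$. This list fixes $\kappa$ in Lemma 4. Note that

$$\Phi(U)=\alpha_{(s_2(U),\dots,s_k(U))}(U)$$

is itself a uniformly random function into $\mathbb Z_2^w$.

Put $\delta_0=\min_j1/(2b_j)$, and take $t$ from Lemma 2 with $\delta=\eta\delta_0/k^2$. Let $\ell$ be large. Replacing $(M,D^n)$ by many independent copies leaves both sides of (5) unchanged, so we may assume $H(\Phi)\le n$.

By Markov's inequality, with probability at least $1-\eta/2$ the tuple $(g_1,\dots,g_k)$ satisfies

$$\mathrm{agr}(g_j,g_i)\le\delta_0\qquad\text{for all } i<j.\tag{6}$$

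Fix such a tuple, and take the arrays $\tilde\alpha_\sigma$ and $\tilde s_j$ from Lemma 4.

*Step 2: Each selector separates one more column.* For $1\le j\le k$ and a suffix $\sigma\in\mathbb Z_{b_{j+1}}\times\dots\times\mathbb Z_{b_k}$, define an array on $[n]\times[k]$ by

$$\Phi^j_\sigma(x)=\tilde\alpha_{(\tilde s_2(x),\dots,\tilde s_j(x),\sigma)}(x).$$

Let $N_\sigma$ consist of $M$, $J$ and the arrays $\tilde\alpha$ that precede all those with suffix $\sigma$. We claim that

$$H\big(\text{first } j\text{ columns of }\Phi^j_\sigma\ \big|\ N_\sigma\big)\ge(j-\eta_j)nw.\tag{7}$$

For $j=1$ this follows from Lemma 4a. Let $j\ge2$ and $c\in\mathbb Z_{b_j}$. We apply Lemma 3 with these choices:

- $C$ consists of $M$, $J$ and all arrays preceding $\tilde s_j$, and $N=N_{(c,\sigma)}$;
- $A$ is column $j$ of $\Phi^{j-1}_{(c,\sigma)}$, and $B$ is its first $j-1$ columns;
- $S=\{v:\tilde s_j(v,j)=c\}$ and $T_i=\{v:\tilde s_j(v,i)=c\}$.

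By repeated use of Lemma 4a, the $j$th columns of all the arrays outside $N$ are jointly uniform and independent of $N$. Hence so is $A$. The induction hypothesis allows $\Delta=\eta_{j-1}nw$, which gives assumption 1. Assumption 2 is Lemma 4a. Assumption 3 follows from Lemma 4c and (6) when $\ell$ is large. Therefore

$$H(A_S,B_T|N,S,T)\ge\frac{(j-\eta_j/3)\,nw}{b_j}-2\eta_{j-1}nw-O(n).$$

Conditioning on all the selector arrays costs a further $O(n)$ bits. Given those arrays, the first $j$ columns of $\Phi^j_\sigma$ consist exactly of the pieces $(A_S,B_T)$ for the $b_j$ values of $c$. Moreover, $N_{(c,\sigma)}$ then determines $N_\sigma$ and the pieces for all earlier values of $c$. By the chain rule, the left side of (7) is at least

$$(j-\eta_j/3-2b_j\eta_{j-1})nw-O(n)=(j-2\eta_j/3)nw-O(n).$$

This proves (7), because $w$ is large.

*Step 3: Back to Boolean functions.* Let $Z(v,i)=\Phi(D_v[g_i])$. By Lemmas 1a and 4b, the expected number of rows in which $Z$ and $\Phi^k$ differ is at most $(1-h^*+\zeta+o(1))n$. Given $Z$, the array $\Phi^k$ is described by $n$ flags and $kw$ bits for each such row. By (7) with $j=k$, and since $H(\Phi)\le n$,

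$$H(Z|M,\Phi)\ge\big(h^*-\zeta-\eta_k-2/w-o(1)\big)nkw\ge(h^*-\eta/2)\,nkw .$$

The $w$ bits of $\Phi$ are uniformly random Boolean functions, independent of $(M,D^n)$. By subadditivity,

$$H(Z|M,\Phi)\le w\,\mathbb E_\phi H(X^n_\omega|M).$$

So every tuple satisfying (6) contributes at least $h^*-\eta/2$ to the left side of (5). The other tuples have probability at most $\eta/2$, and $h^*\le1$. This gives (5). □

## IV. Approximating the Pareto Frontier Is Undecidable

Fix a rational $\varepsilon\in(0,1/2)$, and put $k=\lceil8/\varepsilon\rceil$. From now on we require

$$\ell\ge16|\Gamma^2|^2/\varepsilon.\tag{8}$$

For each $t$, compute a finite set $\mathcal Q_t$ of rational distributions on admissible shapes that comes within $\varepsilon/8$ of every such distribution. The set is empty if there are no admissible shapes.

The instance $\mathsf I(t,\ell,q)$ has source $p_q$ and blacklisted inference $Y$. Its whitelist consists of all $X_\omega$ with $H(X_\omega)\ge(1-\varepsilon)k$. This condition is decidable, since exponentiating and clearing denominators turns it into a comparison of integers. The whitelist could be empty, and Algorithm 1 below allows for that.

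When the test has value 1, a good message tells the recipient how to arrange the records on a finite action so that their windows fit together.

**Lemma 5.** *Suppose the test has value $1$. For every $t$ and every $\ell$ satisfying (8), there are $q\in\mathcal Q_t$ and a message for $\mathsf I(t,\ell,q)$ that is independent of $Y^n$ and has penalty at most $\varepsilon$ for each whitelisted inference.*

*Proof:* Choose a finite action $V$ in which a fraction at most $\varepsilon/(32|\Gamma|)$ of the points is rejected. Give its points independent uniform labels $Z(x)\in[\ell]$. The record at a point $x$ is $g\mapsto Z(xg)$. Let $\hat p$ be its law for a uniform $x$.

Except with probability $\varepsilon/32$, all points of $x\Gamma$ are accepted. Except with probability $\varepsilon/16$, distinct points of $x\Gamma^2$ have distinct labels. When both hold, the record is admissible and uniform given its shape. So some $q\in\mathcal Q_t$ has $p_q$ within $7\varepsilon/32$ of $\hat p$.

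Let $n$ be a large multiple of $|V|$, and take $n/|V|$ disjoint copies of $V$. Let $M$ be a uniformly random bijection from $[n]$ to their points. Independently draw a uniform $Y^n$, and give the point $M(v)$ the label $Y_v$. Let $\hat D_v$ be the record at $M(v)$. For any $\omega$, the resulting sequence $\hat X^n_\omega$ is determined by $M$ and one value of $\phi$ per point. Thus

$$H(\hat X_\omega^n|M)\le n .$$

We now correct the law of the records without changing $(M,Y^n)$. Draw $D'_v$ from $p_q(\cdot\,|\,Y_v)$, independently for each $v$. Among the rearrangements of the sequence $D'$ that still have blacklisted sequence $Y^n$, choose $D^n$ uniformly from those that agree with $\hat D^n$ in the most places.

The construction is symmetric in the coordinates, so $D^n$ is exchangeable. It has the same empirical distribution as the i.i.d. sequence $D'$. An exchangeable law is determined by the law of its empirical distribution, so $D^n$ is exactly i.i.d. with law $p_q$. Hence $M$ is a valid message, and it is independent of $Y^n$.

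The fraction of coordinates with $D_v\ne\hat D_v$ is the distance between the two empirical distributions. By the law of large numbers, its expectation is at most $\varepsilon/4$ for large $n$. Therefore

$$H(X_\omega^n|M)\le2n+\varepsilon kn/4\le\varepsilon kn/2 .$$

Every whitelisted inference has entropy at least $k/2$, which completes the proof. □

A *separator* is an algorithm that answers "ideal" on $\varepsilon$-ideal instances and "trivial" on $\varepsilon$-trivial ones. On other instances it may give any answer or run forever.

**Algorithm 1** Recognizing nonhalting machines, given a separator

1. Compute the test of Theorem 1 for the input machine.
2. In parallel, for all $t\ge1$ and all $\ell$ satisfying (8):
   - build $\mathsf I(t,\ell,q)$ for every $q\in\mathcal Q_t$;
   - if none of their whitelists is empty, run the separator on each, and **stop** if every answer is "trivial". In particular, stop if $\mathcal Q_t$ is empty.

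**Theorem 3.** *For every rational $\varepsilon\in(0,1/2)$, no algorithm distinguishes $\varepsilon$-ideal from $\varepsilon$-trivial instances. This holds for instances with one uniformly distributed blacklisted inference and a whitelist, of unrestricted length, of $\lceil8/\varepsilon\rceil$-bit inferences.*

*Proof:* Suppose a separator exists. We show that Algorithm 1 stops exactly on the machines that do not halt, which is impossible.

If the machine halts, the test has value 1. By Lemma 5, for every $(t,\ell)$ some instance either has an empty whitelist or is $\varepsilon$-ideal. So Algorithm 1 never stops.

If the machine does not halt, take $t$ and $\ell$ from Theorem 2 with $\eta=\varepsilon^2/2$, with $\ell$ also satisfying (8). Let $q\in\mathcal Q_t$. Applying (5) to a constant message gives $\mathbb E_\omega H(X_\omega)\ge(1-\eta)k$. By Markov's inequality, the whitelist omits a fraction at most $\varepsilon/2$ of the indices, so it is nonempty.

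Each term averaged in (5) lies in $[0,1]$. Hence, for every law of $(M,D^n)$ with admissible records,

$$\frac1L\sum_{\omega\text{ whitelisted}}\frac{H(X_\omega^n|M)}{nk}\ \ge\ h^*-\eta-\frac\varepsilon2\ \ge\ h^*-\varepsilon.\tag{9}$$

For a message, $h^*=1-\delta_P$ and $H(X^n_\omega)\le nk$. So $\delta_U\ge1-\delta_P-\varepsilon$. All the instances for this $(t,\ell)$ are $\varepsilon$-trivial, and Algorithm 1 stops. □

**Corollary 1.** *For instances with unrestricted alphabets and whitelist length, the following hold.*

*a) No algorithm approximates the perfect-privacy utility $\sup\{1-\delta_U:\delta_P=0\}$ within any constant factor, or within any fixed additive error below $1/2$.*

*b) For each fixed $\beta>0$, no algorithm approximates $\inf(\delta_P+\beta\delta_U)$ within any constant factor, or within any fixed additive error below $\frac12\min\{1,\beta\}$.*

*c) For every computable $f$ there is an $\varepsilon$-ideal instance, of some description length $s$, on which all messages of block length at most $f(s)$ have $\delta_U+\delta_P\ge1-2\varepsilon$.*

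*The optima in a) and b) are over all block lengths.*

*Proof:* The value in a) is at least $1-\varepsilon$ on $\varepsilon$-ideal instances and at most $\varepsilon$ on $\varepsilon$-trivial ones. The value in b) is at most $\beta\varepsilon$ on the former and at least $(1-\varepsilon)\min\{1,\beta\}$ on the latter. Take $\varepsilon$ small.

For c), fix a block length $n$. By the support lemma [9], the minimum of $\delta_U+\delta_P$ is attained by a message with at most $|\mathcal D|^n+1$ values, where $\mathcal D$ is the source alphabet. So grid search computes it to any accuracy. If c) failed, doing this for all $n\le f(s)$ would give a separator. □

The additive thresholds are sharp, since a constant answer attains them.

The bound (9) does not use the distribution of the records, so it also applies to channel codes. Consider a sender who knows an i.i.d. state sequence in advance and sends one common message to several receivers, as in [24]. Each receiver sees a deterministic function of the input and the state.

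**Corollary 2.** *Let $\varepsilon\in(0,1/3)$ be rational and $k=\lceil8/\varepsilon\rceil$. For finite channels of this kind with $k$-bit outputs and arbitrarily many receivers, no algorithm distinguishes capacity at least $(1-2\varepsilon)k$ from capacity at most $\varepsilon k$.*

*Proof:* Turn $\mathsf I(t,\ell,q)$ into a channel. The state $y$ is uniform on $[\ell]$, and the input is an admissible record $d$. The channel swaps the labels $d(1)$ and $y$ throughout $d$, which preserves admissibility. There is one receiver for each whitelisted $\omega$, and it sees $X_\omega$ of the result.

For the message of Lemma 5, the sender can choose $M$ freely and draw $D^n$ from its law given $(M,Y^n)$. Since $M$ and $Y^n$ are independent, this induces a memoryless channel on $n$-blocks with input $M$ and transition laws $p(X^n_\omega|M)$. Random coding achieves the rate

$$\min_\omega I(M;X^n_\omega)/n\ge(1-\varepsilon)^2k\ge(1-2\varepsilon)k .$$

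In any code the message is independent of the states, so $h^*=1$. Whenever (9) holds, some receiver therefore has $I(M;X^n_\omega)\le\varepsilon nk$. By Fano's inequality the capacity is then at most $\varepsilon k$. Now run Algorithm 1 on these channels. □

## V. Discussion

With one whitelisted inference, the block frontier has a closed form. With arbitrarily many, computation cannot even determine whether privacy is nearly free or costs nearly all of the utility. Two questions about the scope of this result remain.

**Length of the whitelist.** Some growth in $L$ is necessary. Let $u=\max_iH(X_i|Y)/H(X_i)$. The perfect-privacy utility is at most $u$, and serving only the best inference achieves at least $u/L$ in the limit [3]. So a factor-$L$ approximation is computable. In our instances $L$ depends on the Turing machine as well as on $\varepsilon$. We do not know whether the same gap holds with $L$ bounded in terms of $\varepsilon$ alone.

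**Fixed alphabets.** The whitelisted inferences are short, but the alphabets of $D$ and $Y$ grow. Theorem 3 rules out a method that works for all instances. It does not exhibit a single source whose frontier is noncomputable.
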